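\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\pool}{\mathrm{pool}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\Mb}{M_{\mathrm{bias}}}
\newcommand{\CSL}{C_{\mathrm{SL}}}

\title{One Regret Proof for Both Branches of Ellipsoidal-MINUCB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
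Biased offline data can shorten exploration in a linear contextual bandit if the bias is controlled. Han, Lin, Ding and Zhang (2026) designed Ellipsoidal-MINUCB for this setting and bounded its regret by the smaller of a pooled term and an online term $\CSL\sqrt{TdL_T^3}$, where $L_T$ is logarithmic and $\CSL$ is unspecified. We give a self-contained proof of about one page in which both terms are instances of one inequality. It recovers the pooled term exactly and gives an explicit $\CSL$, of order $\sqrt d$ for evenly split confidence budgets. We also show that this value is sharp up to logarithms, so the original theorem is false if $\CSL$ is read as dimension-free. Finally, in an oblivious environment, a small change to the algorithm yields a dimension-free $\CSL$ together with the same pooled term.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A bandit learner often starts with logs from a related environment. The logs can replace some exploration, but their regression parameter may differ from the live one, and by different amounts in different directions.

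\citet{han2026} describe this mismatch by an ellipsoid. Their algorithm, Ellipsoidal-MINUCB, intersects an online confidence interval with one that pools online and offline data, and passes the result to a layered elimination rule. Their main result (Theorem~1 there) bounds the regret by the minimum of two terms, one for each interval. Its proof takes thirteen lemmas and two propositions. It analyzes the two branches separately, and for the online branch it appeals to the SupLinUCB counting argument of \citet{chu2011}. We ask:
\begin{center}
\emph{Can one short argument give both terms, and what constant does the online term carry?}
\end{center}
Our answer has three parts.

\paragraph{A single proof for both branches:}
The online branch is a pooled branch with a trivial prior, so only one branch needs analysis (Theorem~\ref{thm:main}). The elimination step reduces to the fact that all surviving intervals share a point. A single potential, the product of the layer determinants, then sums the regret in time order. We never count the rounds in a layer or split the regret by layer, and we import no regret or concentration theorem. Appendix~\ref{app:main} is the entire proof.

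\paragraph{The constant in the online term:}
\citet{han2026} do not define $\CSL$, but they present the online term as the SupLinUCB rate, which suggests a dimension-free constant. We do not prove that reading, because it is false: their algorithm can incur regret of order $d\sqrt T$ on $d$ fixed actions (Theorem~\ref{thm:lower}). Our constant is the best possible for their algorithm, up to logarithms.

\paragraph{Recovering the SupLinUCB rate:}
With action sets fixed in advance and independent noise, three local changes to the algorithm make $\CSL$ dimension-free and preserve the pooled term (Theorem~\ref{thm:repair}).

\section{Problem Setup}
\label{sec:setup}

We use the model of \citet{han2026}, with $T,K\ge2$ and $\sigma>0$. Write $\|x\|_H:=\sqrt{x^\top Hx}$. A variable $\eta$ is $\sigma$-sub-Gaussian if $\E e^{\lambda\eta}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Let $\cF_{t-1}$ contain everything the learner has seen when it acts in round $t$, including the offline data and the current action set.

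\begin{assumption}[Online model]
\label{asm:online}
Round $t$ offers vectors $x_{t,1},\dots,x_{t,K}$ in the unit ball of $\R^d$. The learner picks $a_t$ and receives $r_t=x_t^\top\theta_*+\eta_t$, where $x_t:=x_{t,a_t}$ and $\|\theta_*\|_2\le S$. Rewards, and hence mean rewards, lie in $[0,1]$. Given $\cF_{t-1}$, the noise $\eta_t$ is $\sigma$-sub-Gaussian.
\end{assumption}

\begin{assumption}[Offline model and bias certificate]
\label{asm:offline}
The offline data are $y_i=z_i^\top\theta^\dagger+\xi_i$ for $i\le n_{\off}$, with fixed $z_i$ in the unit ball and $\|\theta^\dagger\|_2\le S$. Each $\xi_i$ is $\sigma$-sub-Gaussian given the earlier ones.\footnote{\citet{han2026} leave the conditioning on earlier offline noise implicit. They use it when they apply the self-normalized inequality in their Proposition~1.} The learner knows $\Mb\succ0$ and $\rho\ge0$ with $\|\theta_*-\theta^\dagger\|_{\Mb}\le\rho$.
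\end{assumption}

The action sets may depend on the past. The gaps and the regret are
\[
\Delta_t(a):=\max_{a'}x_{t,a'}^\top\theta_*-x_{t,a}^\top\theta_*,
\qquad
R_T:=\sum_{t=1}^T\Delta_t(a_t).
\]
For a confidence budget $\delta_{\off}$, the offline data enter through
\[
G_{\off}:=I+\sum_i z_iz_i^\top,\quad
\hat\theta_{\off}:=G_{\off}^{-1}\sum_i z_iy_i,\quad
\beta_{\off}:=S+\sigma\sqrt{\log\det G_{\off}+2\log(1/\delta_{\off})}.
\]

\section{Ellipsoidal-MINUCB}
\label{sec:algorithm}

We restate the algorithm so that its two branches share one formula. Let $L:=\lceil\log_2T\rceil$. Each round $t$ stops at a layer $\ell_t\in\{0,\dots,L\}$, which stores its observation. Put
\[
\cH_{t,\ell}:=\{s<t:\ell_s=\ell\},\qquad
A_{t,\ell}:=\sum_{s\in\cH_{t,\ell}}x_sx_s^\top,\qquad
b_{t,\ell}:=\sum_{s\in\cH_{t,\ell}}x_sr_s.
\]

\paragraph{Online and pooled branches.}
A branch $j\in\{\on,\pool\}$ is specified by a prior precision $H_j\succeq I$, a prior center $\mu_j$, and two error allowances $B_j$ and $\rho_j$:
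\begin{center}
\begin{tabular}{lcccc}
\toprule
$j$ & $H_j$ & $\mu_j$ & $B_j$ & $\rho_j$\\
\midrule
$\on$ & $I$ & $0$ & $S$ & $0$\\
$\pool$ & $G_{\off}$ & $\hat\theta_{\off}$ & $\beta_{\off}$ & $\rho$\\
\bottomrule
\end{tabular}
\end{center}
With $W=W^j_{t,\ell}:=H_j+A_{t,\ell}$ and a confidence budget $\delta^j_{t,\ell}>0$, define
\begin{align*}
\hat\theta^j_{t,\ell}&:=W^{-1}(b_{t,\ell}+H_j\mu_j),
&\gamma^j_{t,\ell}&:=\sigma\sqrt{\log\frac{\det W}{\det H_j}+2\log\frac1{\delta^j_{t,\ell}}},\\
\psi^j_{t,\ell}(x)&:=\|H_jW^{-1}x\|_{\Mb^{-1}},
&\rad^j_{t,\ell}(x)&:=(\gamma^j_{t,\ell}+B_j)\|x\|_{W^{-1}}+\rho_j\psi^j_{t,\ell}(x).
\end{align*}
The two rows of the table give exactly the estimators and radii of \citet[Section~3]{han2026}.

\paragraph{Branch aggregation.}
Branch $j$ assigns to action $a$ the interval $x_{t,a}^\top\hat\theta^j_{t,\ell}\pm\rad^j_{t,\ell}(x_{t,a})$. Let $U^{\min}_{t,\ell}(a)$ be the smaller upper endpoint and $L^{\max}_{t,\ell}(a)$ the larger lower endpoint. The width of the intersection satisfies
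\begin{equation}
\label{eq:width}
w_{t,\ell}(a):=U^{\min}_{t,\ell}(a)-L^{\max}_{t,\ell}(a)\le 2\min_j\rad^j_{t,\ell}(x_{t,a}).
\end{equation}
Algorithm~\ref{alg:main} describes one round. For definiteness, ties go to the smallest index, and an elimination that would remove every action is skipped. The latter can occur only if a confidence interval fails.

\begin{algorithm}[ht]
\caption{Round $t$ of Ellipsoidal-MINUCB \citep{han2026}}
\label{alg:main}
\begin{algorithmic}[1]
\State $\cA_{t,0}\gets[K]$
\For{$\ell=0,\dots,L-1$}
  \If{some $a\in\cA_{t,\ell}$ has $w_{t,\ell}(a)>2^{-\ell}$}
    \State Among those actions, play one with the largest $U^{\min}_{t,\ell}$; set $\ell_t\gets\ell$; end the round
  \EndIf
  \State $m_{t,\ell}\gets\max_{a\in\cA_{t,\ell}}L^{\max}_{t,\ell}(a)$
  \State $\cA_{t,\ell+1}\gets\{a\in\cA_{t,\ell}:U^{\min}_{t,\ell}(a)\ge m_{t,\ell}\}$
\EndFor
\State Play an action of $\cA_{t,L}$ with the largest $U^{\min}_{t,L}$; set $\ell_t\gets L$
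\end{algorithmic}
\end{algorithm}

\section{Main Results}
\label{sec:results}

As in the original theorem, the budgets satisfy
\begin{equation}
\label{eq:budget}
\sum_{t,\ell}\delta^{\on}_{t,\ell}\le\delta_{\on},
\qquad
\delta_{\off}+\delta_{\on}+\sum_{t,\ell}\delta^{\pool}_{t,\ell}\le T^{-2},
\end{equation}
and $L_T:=\log(2KT\log T/\delta_{\on})$. For each branch, let $\delta^j_{\min}:=\min_{t,\ell}\delta^j_{t,\ell}$ and
\begin{align*}
\Lambda^j_\ell&:=\log\frac{\det W^j_{T+1,\ell}}{\det H_j},
&\Gamma_j&:=B_j+\sigma\sqrt{\max_\ell\Lambda^j_\ell+2\log(1/\delta^j_{\min})},\\
\widetilde\Lambda^j_T&:=\sum_{\ell=0}^L\Lambda^j_\ell,
&\widetilde\Psi^j_T&:=\sum_{t=1}^T\psi^j_{t,\ell_t}(x_t).
\end{align*}
For $j=\pool$, these are the quantities $\Lambda_\ell$, $\Gamma_{\pool}$, $\widetilde\Lambda_T$ and $\widetilde\Psi_T$ of \citet{han2026}.

\begin{theorem}[The guarantee of Han et al., with an explicit constant]
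\label{thm:main}
Under Assumptions~\ref{asm:online} and~\ref{asm:offline} and condition~\eqref{eq:budget}, with probability at least $1-T^{-2}$, Ellipsoidal-MINUCB satisfies
\begin{equation}
\label{eq:main}
R_T\le\min\Bigl\{\CSL\sqrt{Td\,L_T^3},\;
8\Gamma_{\pool}\sqrt{2T\widetilde\Lambda^{\pool}_T}+8\rho\widetilde\Psi^{\pool}_T\Bigr\},
\end{equation}
where $\CSL=12\bigl(S+\sigma\sqrt{d+2\kappa}\bigr)$ and $\kappa:=\log(1/\delta^{\on}_{\min})/L_T$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The even split $\delta^{\on}_{t,\ell}=\delta_{\on}/(T(L+1))$ has $\kappa\le1$, because $L+1\le3\log T$. In that case one may take $\CSL=12(S+\sigma\sqrt{d+2})$, whatever the horizon, the number of actions and the offline data. The next result shows that neither $d$ nor $\kappa$ can be dropped from the constant.

\begin{theorem}[Lower bound for the algorithm]
\label{thm:lower}
Let $\sigma=S=1$, $K=d$, $n_{\off}=0$ and $\rho=0$. Let $\delta_{\off}$ and all $\delta^j_{t,\ell}$ equal $e^{-q}$ for some $q>0$. If $T\ge d(d+q)$ and $d\ge96\log(1+T)$, there is a noise-free instance with the fixed actions $e_1,\dots,e_d$ on which Ellipsoidal-MINUCB has
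\[
R_T\ge\tfrac14\sqrt{Td(d+q)}.
\]
\end{theorem}

\begin{remark}
\label{rem:false}
In Theorem~\ref{thm:lower}, take $\delta_{\on}=(L+1)T^{-4}$, so that $1\le L_T\le6\log T$. Every $q\ge5\log T$ satisfies \eqref{eq:budget}, and $q=\kappa L_T$. Hence \eqref{eq:main} can hold only if
\[
\CSL\ge\frac{\sqrt{d+\kappa}}{4(6\log T)^{3/2}}.
\]
For $T=d^3$ and the even split $q=5\log T$, the hypotheses hold for all large $d$, and the right side tends to infinity. The dimension-free reading of the original theorem therefore fails. The gap is in Proposition~3 of \citet{han2026}, which borrows the bound of \citet{chu2011}. That bound uses a confidence multiplier of order $\sqrt{\log(KT/\delta)}$, whereas $\gamma^{\on}_{t,\ell}$ contains a log-determinant and grows like $\sqrt d$.
\end{remark}

To obtain a dimension-free constant, we use the sample-splitting idea of \citet{auer2002}: the rounds and actions stored in a layer should not depend on that layer's rewards. The \emph{decoupled variant} changes Algorithm~\ref{alg:main} in three places.
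\begin{enumerate}
\item The online multiplier $\gamma^{\on}_{t,\ell}+S$ becomes $\alpha:=S+\sigma\sqrt{2\log(2KTL/\delta_{\on})}$.
\item At a layer $\ell<L$, the stopping test uses $\bar w_{t,\ell}(a):=2\min_j\rad^j_{t,\ell}(x_{t,a})$ in place of $w_{t,\ell}(a)$. On stopping, the learner plays the active action with the largest $\bar w_{t,\ell}$.
\item At layer $L$, the learner plays the active action with the largest pooled upper endpoint.
\end{enumerate}

\begin{theorem}[Dimension-free constant]
\label{thm:repair}
In addition to the hypotheses of Theorem~\ref{thm:main}, suppose that the action sets are fixed in advance. Suppose also that $\eta_t=\eta_{t,a_t}$, where the vectors $(\eta_{t,a})_{a\in[K]}$ have $\sigma$-sub-Gaussian entries and are independent of each other and of the offline data. Then, with probability at least $1-T^{-2}$, the decoupled variant satisfies \eqref{eq:main} with $\CSL=1+12(S+2\sigma)$.
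\end{theorem}

Appendices~\ref{app:lower} and~\ref{app:repair} prove Theorems~\ref{thm:lower} and~\ref{thm:repair}. Neither is needed for Theorem~\ref{thm:main}.

\section{Related Work}
\label{sec:related}

Taking the minimum of an online and an offline-informed upper confidence bound goes back to MIN-UCB for multi-armed bandits \citep{cheung2024}. \citet{zhang2025} and \citet{zhou2026} intersect confidence sets in linear models under a Euclidean bias bound. Their algorithms have no layers, and their online guarantees are $\widetilde O(d\sqrt T)$, the order that we find for Ellipsoidal-MINUCB.

The closest work is \citet{han2026}. The model, the algorithm, the pooled bound and the splitting of the pooled error into online noise, offline error and bias are theirs. Their proof of the pooled term also proceeds from confidence to per-round regret to a potential. We shorten that route and make it deliver the online term too, which removes the separate fallback analysis. We know of no other proof of their theorem.

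Our tools are classical. Lemma~\ref{lem:ridge} is the fixed-time form of the self-normalized bound of \citet{abbasi2011}, proved by the method of mixtures \citep{pena2004}. The determinant potential appears in \citet{dani2008} and \citet{abbasi2011}. Layered elimination and the independence argument behind Theorem~\ref{thm:repair} are due to \citet{auer2002} and \citet{chu2011}. \citet{gales2022} used a noise-free basis-vector instance to expose a different, lower-order omission in the regret bound of OFUL. Finally, \citet{jin2026} shows that with adaptive action sets, Gaussian noise, $K=d$ and $T\ge d^2$, every policy has worst-case expected regret $\Omega(d^{3/4}\sqrt T)$. We do not use that result, but it motivates the extra hypothesis in Theorem~\ref{thm:repair}.

\section{Conclusion}
\label{sec:conclusion}

Both regret terms of Ellipsoidal-MINUCB follow from one bound for a ridge estimator with a prior. The pooled term holds as originally stated. With evenly split budgets, the online term is $\widetilde O(d\sqrt T)$, and this order is attained. The decoupled variant reaches $\widetilde O(\sqrt{dT})$ in oblivious environments with the same pooled guarantee.

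\clearpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{lemma}[Self-normalized bound]
\label{lem:ridge}
In some filtration, let $\phi_1,\dots,\phi_n\in\R^d$ be predictable, and let $\eta_1,\dots,\eta_n$ be adapted and conditionally $\sigma$-sub-Gaussian. Fix $H\succ0$ and put $W:=H+\sum_s\phi_s\phi_s^\top$ and $Z:=\sum_s\phi_s\eta_s$. With probability at least $1-\delta$, for all $u\in\R^d$,
\[
\|Z+Hu\|_{W^{-1}}\le\sigma\sqrt{\log\frac{\det W}{\det H}+2\log\frac1\delta}+\|u\|_H.
\]
\end{lemma}

\begin{proof}
For fixed $\nu$, successive conditioning gives $\E\exp\bigl(\nu^\top Z/\sigma-\frac12\nu^\top(W-H)\nu\bigr)\le1$. Averaging over $\nu\sim N(0,H^{-1})$ and completing the square gives
\[
\E\Bigl[\sqrt{\det H/\det W}\,\exp\bigl(\|Z\|_{W^{-1}}^2/(2\sigma^2)\bigr)\Bigr]\le1.
\]
Markov's inequality proves the case $u=0$. The general case follows from the triangle inequality, since $W\succeq H$ implies $\|Hu\|_{W^{-1}}\le\|u\|_H$.
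\end{proof}

\paragraph{Step 1: the intervals contain the means.}
Since $G_{\off}(\hat\theta_{\off}-\theta^\dagger)=\sum_iz_i\xi_i-\theta^\dagger$, the lemma with $H=I$ and $u=-\theta^\dagger$ gives $\|\hat\theta_{\off}-\theta^\dagger\|_{G_{\off}}\le\beta_{\off}$, except with probability $\delta_{\off}$. Each branch then has a decomposition
\[
\mu_j-\theta_*=u+v,\qquad\|u\|_{H_j}\le B_j,\qquad\|v\|_{\Mb}\le\rho_j,
\]
namely $(u,v)=(-\theta_*,0)$ for $j=\on$ and $(u,v)=(\hat\theta_{\off}-\theta^\dagger,\theta^\dagger-\theta_*)$ for $j=\pool$.

Fix $(j,t,\ell)$, and apply the lemma with $H=H_j$ to the predictable vectors $\phi_s=\mathbf 1\{\ell_s=\ell\}x_s$, $s<t$. We have $W(\hat\theta^j_{t,\ell}-\theta_*)=Z+H_ju+H_jv$. By Cauchy--Schwarz, outside a further event of probability at most $\delta^j_{t,\ell}$, every $x$ satisfies
\[
|x^\top(\hat\theta^j_{t,\ell}-\theta_*)|
\le\|x\|_{W^{-1}}\|Z+H_ju\|_{W^{-1}}+\|H_jW^{-1}x\|_{\Mb^{-1}}\|v\|_{\Mb}
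\le\rad^j_{t,\ell}(x).
\]
By \eqref{eq:budget} and a union bound, all intervals contain their means with probability at least $1-T^{-2}$. We work on this event.

\paragraph{Step 2: the surviving intervals share a point.}
Fix a round $t$ and an optimal action $a^\star$. Suppose the round passes through layer $\ell$ without stopping, with $a^\star$ active. As $m_{t,\ell}$ is the largest lower endpoint, the survivors are exactly the active actions whose intersected intervals contain $m_{t,\ell}$. They include $a^\star$, because $m_{t,\ell}\le x_{t,a^\star}^\top\theta_*\le U^{\min}_{t,\ell}(a^\star)$. These intervals have length at most $2^{-\ell}$, so all surviving means are within $2^{-\ell}$ of $m_{t,\ell}$. At layer $0$, every action is active and every gap is at most $1$. By induction, each layer $\ell$ that the round reaches satisfies
\begin{equation}
\label{eq:invariant}
a^\star\in\cA_{t,\ell},\qquad\Delta_t(a)\le4\cdot2^{-\ell}\quad\text{for all }a\in\cA_{t,\ell}.
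\end{equation}
If $\ell_t<L$, then $2^{-\ell_t}<w_{t,\ell_t}(a_t)$. If $\ell_t=L$, then $U^{\min}_{t,L}(a_t)\ge U^{\min}_{t,L}(a^\star)\ge x_{t,a^\star}^\top\theta_*$, so $\Delta_t(a_t)\le w_{t,L}(a_t)$. In both cases, \eqref{eq:width} gives
\begin{equation}
\label{eq:round}
\Delta_t(a_t)\le4w_{t,\ell_t}(a_t)\le8\,\rad^j_{t,\ell_t}(x_t)\qquad\text{for both }j.
\end{equation}

\paragraph{Step 3: one potential covers all layers.}
Fix $j$ and let $p_t:=x_t^\top(W^j_{t,\ell_t})^{-1}x_t$, which lies in $[0,1]$ because $H_j\succeq I$. Round $t$ adds $x_tx_t^\top$ to one layer, so it multiplies $\prod_\ell\det W^j_{t,\ell}$ by $1+p_t$. Using Cauchy--Schwarz and $p\le2\log(1+p)$ on $[0,1]$,
\begin{equation}
\label{eq:potential}
\sum_t\sqrt{p_t}\le\Bigl(2T\sum_t\log(1+p_t)\Bigr)^{1/2}=\sqrt{2T\widetilde\Lambda^j_T}.
\end{equation}
The determinants never decrease, so $\gamma^j_{t,\ell}+B_j\le\Gamma_j$. Summing \eqref{eq:round} over $t$ gives
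\[
R_T\le8\Gamma_j\sqrt{2T\widetilde\Lambda^j_T}+8\rho_j\widetilde\Psi^j_T\qquad\text{for both }j.
\]
For $j=\pool$, this is the second term of \eqref{eq:main}. For $j=\on$, we have $\rho_{\on}=0$ and $\Lambda^{\on}_\ell\le d\log(1+T)$. Since $T\ge2$ and $\delta_{\on}\le T^{-2}$, both $L+1$ and $\log(1+T)$ are at most $3\log T\le L_T$. Hence $\widetilde\Lambda^{\on}_T\le dL_T^2$ and $\Gamma_{\on}\le(S+\sigma\sqrt{d+2\kappa})\sqrt{L_T}$. As $8\sqrt2\le12$, the first term follows. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Put $D:=d+q$, and choose the integer $k\ge0$ with $T\le4^kdD<4T$. The hypotheses give $d>100$ and $T\ge d^2$, so $k<L$ and $\log(1+T)\ge2$. Let $\theta_*=\theta^\dagger=2^{-k}e_1$ and $\eta_t=0$. Assumptions~\ref{asm:online} and~\ref{asm:offline} hold with $\sigma=S=1$.

With no offline data, the two branches have the same center and the pooled radius is the larger one. The intersection is therefore the online interval. In a layer that has stored action $a$ exactly $n_a$ times, the interval of $a$ has its center in $[0,2^{-k}]$ and has width
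\[
\frac{2\beta}{\sqrt{1+n_a}},\qquad
\beta:=1+\Bigl(\sum_{a'}\log(1+n_{a'})+2q\Bigr)^{1/2}\le\tfrac32\sqrt{D\log(1+T)}.
\]
Within a layer, $\beta$ never decreases, and an action with $n_a=0$ has width at least $2$.

\paragraph{No action is eliminated below layer $k$.}
Consider a layer $\ell<k$. An action with $n_a\ge1$ had width above $2^{-\ell}$ just before it was last stored there, and $1+n_a$ has at most doubled since then. So every width in this layer exceeds $2^{-\ell}/\sqrt2>2^{-k}$. Every interval thus contains $2^{-k-1}$, and nothing is eliminated.

\paragraph{Every round stops by layer $k$.}
A round that reaches layer $k$ has all $d$ actions active. If some $n_a=0$, it stops there. Otherwise $\beta^2\ge d\log2+2q>D/2$, and the least stored action has $1+n_a\le2T/d\le2\cdot4^kD$. Its squared width exceeds $4^{-k}$, so the round again stops.

\paragraph{The optimal action is played at most $T/2$ times.}
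The $n$th play of $e_1$ in a layer $\ell\le k$ requires $2\beta/\sqrt n>2^{-\ell}$, and hence $n<9\cdot4^\ell D\log(1+T)$. Summing over $\ell\le k$, the number of plays of $e_1$ is at most
\[
12\cdot4^kD\log(1+T)\le\frac{48T\log(1+T)}{d}\le\frac T2.
\]
Every other play costs $2^{-k}\ge\frac12\sqrt{dD/T}$. Therefore $R_T\ge\frac14\sqrt{TdD}$. \qed

\section{Proof of Theorem~\ref{thm:repair}}
\label{app:repair}

\paragraph{Confidence.}
Step~1 of Appendix~\ref{app:main} holds for any predictable choice of actions and layers, so it still covers the pooled intervals. The online intervals are used only below layer $L$.

Condition on the offline data, and fix $t$, $\ell<L$ and $x=x_{t,a}$. The list $((s,a_s))_{s\in\cH_{t,\ell}}$ can be computed by running the algorithm and abandoning each round that does not stop by layer $\ell$. Indeed, such rounds affect neither layers $0,\dots,\ell$ nor later action sets. Because $\bar w$ involves no rewards, this computation reads the noise only in rounds that stop strictly below $\ell$.

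Let $E$ be the event that the list takes a given value, with set of rounds $Q$. On $E$, the noise vectors of the rounds in $Q$ are never read, so changing them preserves $E$. Thus $E$ is determined by the other noise vectors and is independent of those in $Q$. Given $E$, the matrix $V:=I+A_{t,\ell}$ and the numbers $c_s:=x^\top V^{-1}x_s$, $s\in Q$, are fixed, and
\[
x^\top(\hat\theta^{\on}_{t,\ell}-\theta_*)=\sum_{s\in Q}c_s\eta_{s,a_s}-x^\top V^{-1}\theta_*,
\qquad
\sum_{s\in Q}c_s^2=x^\top V^{-1}A_{t,\ell}V^{-1}x\le\|x\|_{V^{-1}}^2.
\]
The noise sum is therefore $\sigma\|x\|_{V^{-1}}$-sub-Gaussian, and $|x^\top V^{-1}\theta_*|\le S\|x\|_{V^{-1}}$. By the Chernoff bound, the error exceeds $\alpha\|x\|_{V^{-1}}$ in absolute value with conditional probability at most $\delta_{\on}/(KTL)$. Average over the lists and take a union bound over $(t,\ell,a)$. By \eqref{eq:budget}, all intervals in use contain their means with probability at least $1-T^{-2}$.

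\paragraph{Regret.}
Since $w\le\bar w$, the proof of \eqref{eq:invariant} applies on this event. If $\ell_t<L$, it gives $\Delta_t(a_t)\le4\bar w_{t,\ell_t}(a_t)\le8\,\rad^j_{t,\ell_t}(x_t)$ for both $j$. If $\ell_t=L$, it gives $\Delta_t(a_t)\le4/T$, and maximizing the pooled upper endpoint also gives $\Delta_t(a_t)\le2\,\rad^{\pool}_{t,L}(x_t)$.

Step~3 now yields the pooled term unchanged. For the online term, \eqref{eq:potential} and $\widetilde\Lambda^{\on}_T\le dL_T^2$ give
\[
R_T\le4+8\alpha L_T\sqrt{2Td}.
\]
Finally, $L_T\ge2$ and $\log(2KTL/\delta_{\on})\le L_T+\log3\le2L_T$. So $\alpha\le(S+2\sigma)\sqrt{L_T}$ and $4\le\sqrt{TdL_T^3}$, which gives $\CSL=1+12(S+2\sigma)$. \qed

\end{document}
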